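# A Sharp Threshold for When Graph Neural Networks Need the Labeling Trick

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how sparse a graph must be before the labeling trick is guaranteed to improve a message passing graph neural network (GNN). Zhang et al. (2021) showed that every non-attributed $n$-node graph with degrees between $1$ and $O(\log^{(1-\epsilon)/2h}n)$ has $\omega(n^{2\epsilon})$ pairs of links that an $h$-layer GNN separates only after labeling. We find the optimal form of this theorem. For every $h\ge2$ there is a constant $\lambda_h$ with the following property. Let the degree bound be $d\sim(c\ln n/\lambda_h)^{1/(h-1)}$. Then the minimum number of such pairs is $n^{2-c+o(1)}$ if $c<1$, and it is zero if $c>1$. We give a variational formula for $\lambda_h$, and prove that $\lambda_2=\ln2$ and $\lambda_h\sim\pi/\sqrt{3eh}$ as $h\to\infty$. For a fixed degree bound $d\ge3$, we show that the guarantee lasts until depth $\log_{d-1}\ln n+(1+o(1))\log_{d-1}\ln\ln n$, and no longer.

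## 1 Introduction

There are two common ways to represent a link with a GNN. A graph autoencoder (GAE) [3] computes one representation per node and combines those of the two end nodes. SEAL [4] and Distance Encoding [5] first label the graph according to the target link, and then run the GNN. Zhang et al. [1] unified methods of the second kind as the *labeling trick*.

A long cycle shows the difference. All its nodes receive the same representation, so GAE cannot tell two adjacent nodes from two opposite nodes. Once the target nodes are labeled, one layer can.

A cycle is a special graph, but [1, Theorem 2] shows that such failures are **unavoidable**. In *every* non-attributed graph with degrees between $1$ and $O(\log^{(1-\epsilon)/2h}n)$, there are $\omega(n^{2\epsilon})$ pairs of non-isomorphic links $(u,w),(v,w)$ for which an $h$-layer GNN separates $u$ from $v$ only with labels. The journal version [2] states the same count for degrees up to $((1-\epsilon)\log n)^{1/(2h+2)}$. To our knowledge, no stronger guarantee and no matching construction have been given. How large can the degree be, and how many pairs are really forced?

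In this paper, we answer both questions with matching bounds. The critical degree is

$$d^*=(\ln n/\lambda_h)^{1/(h-1)}.$$

At degree $(1-\epsilon)d^*$, **every** graph has a superlinear number of such pairs, and we determine the exponent of the minimum. At degree $(1+\epsilon)d^*$, **some** graph has none, because the plain GNN already gives all its nodes different representations (Theorem 1). With two layers, for example, the range of [1] ends before $\log^{1/4}n$. The true threshold is $\log_2n$, and below it the minimum count is $n^{2+o(1)}/2^d$.

The constant $\lambda_h$ cannot be found by counting all possible neighborhoods, because the neighborhoods in one finite graph must fit together. We express this constraint as an optimization problem (Section 3). We solve it exactly for two layers and asymptotically for many layers (Theorem 2). Finally, we fix the degree and locate the corresponding threshold in depth (Section 5).

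## 2 Preliminaries

Graphs are finite, simple, undirected and non-attributed. Let $\mathcal G(n,d)$ be the set of $n$-node graphs with all degrees in $[1,d]$. A *link* is any set of two nodes, adjacent or not. Two links of a graph are *isomorphic* if an automorphism maps one to the other.

**Definition 1. (Colors)** Let $\chi_0(v)$ be the label of $v$, or a constant if the graph is unlabeled. Let $\chi_{t+1}(v)$ consist of $\chi_t(v)$ and the multiset of $\chi_t(u)$ over the neighbors $u$ of $v$. We call $\chi_h(v)$ the **color** of $v$. A graph is **$h$-discrete** if, without labels, its nodes have pairwise different colors.

An $h$-layer *1-WL-GNN* gives two nodes the same representation exactly when their colors agree [6, 7].

The *profile* of a node is the multiset of its neighbors' degrees. Without labels, induction shows that $\chi_{t+1}(v)$ carries the same information as the multiset of $\chi_t(u)$ over its neighbors. In particular, $\chi_2$ is equivalent to the profile. Put $m=h-2$. Form the tree of all walks of length at most $m$ from $v$, and annotate each walk of length $m$ with the profile of its endpoint. Then:

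- **(F1)** The annotated tree determines $\chi_h(v)$.
- **(F2)** The color $\chi_h(v)$ determines the multiset of annotations.

Throughout, we fix a labeling trick in which a node's label reveals whether it is a target node. Zero-one labeling, SEAL's labeling and shortest-path Distance Encoding all qualify. We count the same objects as [1, Theorem 2].

**Definition 2. (Gap pair)** Two non-isomorphic links $\{u,w\},\{v,w\}$ form a **gap pair** if

1. $u$ and $v$ have the same color in the unlabeled graph, and
2. the color of $u$ in the graph labeled for $\{u,w\}$ differs from the color of $v$ in the graph labeled for $\{v,w\}$.

Let $Y_h(G)$ be the number of gap pairs in $G$, and let $Y_h(n,d)=\min_{G\in\mathcal G(n,d)}Y_h(G)$.

To count multisets, we use

$$g(x,y)=(x+y)\ln(x+y)-x\ln x-y\ln y\qquad(x,y\ge0).$$

This function is continuous and nondecreasing in each variable, with $g(0,y)=0$. It is concave and homogeneous of degree one, hence superadditive. For nonnegative integers $D,q$,

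$$\frac{e^{g(D,q)}}{D+q+1}\le\binom{D+q}{D}\le e^{g(D,q)}.\tag{1}$$

## 3 The limitation of directly counting neighborhoods

In this section, we explain why a count of neighborhoods misses the threshold, and introduce the quantity that replaces it. All proofs are deferred to the appendices.

### 3.1 Few colors force many gap pairs

The proof in [1] uses the pigeonhole principle to find nodes of equal color, and then turns them into gap pairs. We use the second step in the following form.

**Lemma 1.** *If $G\in\mathcal G(n,d)$ has a set of at least $\theta n$ nodes taking at most $M$ colors, then $Y_h(G)\ge\theta^2n^2/(2M)-d^2n$.*

The difficulty is to find the right $M$. Take $h=2$. There are $4^{d+o(d)}$ possible profiles, which suggests the threshold $\log_4n$. However, most of these profiles contain small degrees. Nodes of small degree have few profiles of their own, so a $2$-discrete graph contains few of them, and few nodes can be adjacent to them. Thus most profiles **cannot be used together** in a $2$-discrete graph.

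### 3.2 Templates

To describe which neighborhoods can coexist, we divide the degrees into $K$ *windows* $(ad/K,(a+1)d/K]$, where $0\le a<K$, and divide the nodes into finitely many types.

**Definition 3. (Template)** A template consists of a finite set $I$ of types, a positive probability vector $\mu$ on $I$, a nonnegative $I\times I$ matrix $P$, an integer $K\ge1$, and a map $\varphi:I\to\{0,\dots,K-1\}$, such that

1. (*edge balance*) $\mu_iP_{ij}=\mu_jP_{ji}$ for all $i,j$, and
2. (*degree budget*) $\sum_jP_{ij}\le\varphi(i)/K$ for all $i$.

Its **entropy vector** $s$ is given by

$$s_i=\sum_{a=0}^{K-1}g\Big(\sum_{j:\varphi(j)=a}P_{ij},\ \frac1K\Big).$$

Its **value** is $\min_i(P^{h-2}s)_i$. We define $\lambda_h$ as the supremum of the values of all templates.

Informally, a node of type $i$ has its degree in window $\varphi(i)$ and has about $dP_{ij}$ neighbors of type $j$. It can have about $e^{ds_i}$ profiles. Its color records one profile for each walk of length $h-2$, so it can have about $\exp(d^{h-1}(P^{h-2}s)_i)$ colors. We take the minimum because collisions begin as soon as one type runs out of colors.

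Superadditivity gives $s_i\le g(1,1)=\ln4$. The one-type template with $K=2$, $\varphi=1$ and $P=1/2$ has $s=\ln2$. Therefore

$$2^{2-h}\ln2\le\lambda_h\le\ln4.\tag{2}$$

## 4 A sharp threshold for the labeling trick

In this section, we first show that $\lambda_h$ governs both the lower bound and the construction. We then evaluate it and discuss the consequences.

### 4.1 The threshold

Fix $h\ge2$. The first proposition says that no graph does better than the best template.

**Proposition 1.** *For every $\epsilon>0$ there is $\theta>0$ such that, for all large $d$ and all $n$, every $G\in\mathcal G(n,d)$ has a set of at least $\theta n$ nodes taking at most $\exp((\lambda_h+\epsilon)d^{h-1})$ colors.*

The second says that templates can be realized without a single repeated color.

**Proposition 2.** *Fix $0<\epsilon<\lambda_h$ and put $k=\lfloor\exp((\lambda_h-\epsilon)d^{h-1})\rfloor$. For all large $d$ there is an integer $N=d^{O(1)}$ with the following property. For every integer $r\in[N,2N)$, there are $H_0\in\mathcal G(r,d)$ and $H_1,\dots,H_k\in\mathcal G(N,d)$ whose disjoint union is $h$-discrete.*

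The construction creates nodes in groups whose profiles are all the cyclic shifts of one random profile. The total demand of a group for neighbors of each degree is then independent of the random choice. This lets different groups choose independently while the edges still match up exactly.

Together, the propositions give our main theorem.

**Theorem 1.** *Fix $h\ge2$. Let $d=d(n)\ge2$ satisfy $\lambda_hd^{h-1}/\ln n\to c\in[0,\infty]$.*

1. *If $c<1$, then $Y_h(n,d)=n^{2-c+o(1)}$.*
2. *If $c>1$, then for all large $n$ some graph in $\mathcal G(n,d)$ is $h$-discrete. In particular, $Y_h(n,d)=0$.*

The degree ranges of [1] and [2] both lie in the case $c=0$. Theorem 1 raises the degree exponent from below $1/(2h)$ to $1/(h-1)$. It also shows that this exponent, the leading constant and the exponent of the count are all optimal. As $c$ crosses $1$, the count drops from about $n$ directly to zero.

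### 4.2 The threshold constant

**Theorem 2.** *We have $\lambda_2=\ln2$, and $\lambda_h=(1+o(1))\,\pi/\sqrt{3eh}$ as $h\to\infty$.*

The second formula reflects a tradeoff. A GNN receives information only from differences between degrees, but lowering degrees reduces the number of walks that carry this information. Suppose degrees fall short of $d$ by a fraction $x$ on average. A profile is then roughly an integer partition of $xd^2$, so it has entropy about $\pi d\sqrt{2x/3}$ [15]. The number of walks shrinks by a factor of about $e^{-hx}$. The product is largest at $x=1/(2h)$, which gives the stated constant. Appendix E proves by a spectral argument that no uneven arrangement of degrees does asymptotically better.

### 4.3 Discussion

**Stronger labelings.** Our upper bounds count *all* non-isomorphic pairs $\{u,w\},\{v,w\}$ with $\chi_h(u)=\chi_h(v)$. Hence the guarantee cannot be improved by another labeling trick, or by running a more expressive GNN on the labeled graph.

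**Larger node sets.** Fix a target size $\ell\ge2$ and count pairs $W\cup\{u\}$, $W\cup\{v\}$ in the same way. The threshold is unchanged, and the count below it is $n^{\ell-c+o(1)}$. In Appendix A, add to $w$ any $\ell-2$ further nodes not adjacent to $v$. The two target sets then induce different numbers of edges. In Appendix D, the set $W$ must meet one of the two exchanged copies.

**Scope.** Like [1, Theorem 2], our results concern a guarantee that holds for every graph. Above the threshold, many graphs still benefit from labeling. Our extremal graphs are disconnected, as that theorem allows.

## 5 Bounded degree: a threshold in depth

So far the depth has been fixed. We can also fix the degree and ask how many layers remove the guarantee. There are $\exp(O((d-1)^h))$ possible colors, which suggests $\log_{d-1}\ln n$ layers. Again, not all colors can be used together, and an unbounded number of further layers is needed.

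**Theorem 3.** *Fix $d\ge3$ and let $h^*=\log_{d-1}\ln n+\log_{d-1}\ln\ln n$.*

1. *If $2\le h\le h^*-\log_{d-1}\ln\ln\ln n-\omega(1)$, then $Y_h(n,d)=n^{2+o(1)}$.*
2. *There is $C=C(d)$ such that, if $h\ge h^*+C$ and $n$ is large, some graph in $\mathcal G(n,d)$ is $h$-discrete. In particular, $Y_h(n,d)=0$.*

Thus the count falls from almost quadratic to zero within $O(\log\log\log\log n)$ layers.

## 6 Related work

Xu et al. [6] and Morris et al. [7] related message passing to color refinement. Srinivasan and Ribeiro [16] showed that structural node representations do not suffice for links. Lachi et al. [17] arranged link representation models into an expressiveness hierarchy. These works compare classes of models. The guarantee for every sparse graph is due to [1, 2], and Lemma 1 adapts their argument.

Discrete colorings after few rounds have mainly been studied in random graphs. Czajka and Pandurangan [8] and Mossel and Ross [9] showed that profiles in $G(n,p)$ are distinct at polylogarithmic average degree. Gaudio, Rácz and Sridhar [10] and Johnston et al. [11] showed that this fails when $np=o(\ln^2n/(\ln\ln n)^3)$. The proof in [10] counts the profiles of typical nodes, an idea that Proposition 1 applies to arbitrary graphs. By Theorems 1 and 2, the best graphs need degree only $(1+o(1))\log_2n$, so $G(n,p)$ is far from extremal.

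Bordenave and Coste [12] characterized the lists of depth-$h$ trees that a graph can realize. Our edge balance condition is a coarse version of their matching condition on edge types. Bordenave and Caputo [18] developed an entropy that counts bounded-degree graphs with given neighborhood statistics. We instead count the distinct neighborhoods that fit in one graph. Our constructions also use the switching method of Erdős and Sachs [14].

## 7 Conclusions

In this paper, we determined how far the sparse-graph guarantee for the labeling trick extends. At every fixed depth $h\ge2$, we found a sharp degree threshold and the exact exponent of the number of gap pairs below it. At every fixed degree $d\ge3$, we found the first two terms of the critical depth. The critical case $c=1$, closed forms for $\lambda_h$ with $h\ge3$, and the remaining window in Theorem 3 are open.

## A Proof of Lemma 1

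By Cauchy–Schwarz, at least $\theta^2n^2/M$ ordered pairs $(u,v)$ have equal colors. At most $(1+d^2)n\le2d^2n$ ordered pairs are at distance at most two.

For each remaining unordered pair $\{u,v\}$, choose a neighbor $w$ of $u$. Then $\{u,w\}$ is an edge and $\{v,w\}$ is not, so these links are non-isomorphic. In the respective labeled graphs, $u$ has a target node as a neighbor and $v$ does not. Their colors therefore differ from the first round on. Different pairs $\{u,v\}$ give different gap pairs. ∎

## B Proof of Proposition 1

We first bound the number of colors taken by nodes of low entropy. We then show that such nodes form a constant fraction of every graph.

Choose $K$ with $(1+1/K)^{h-1}\lambda_h\le\lambda_h+\epsilon/4$. Let $d\rho_a(v)$ be the number of neighbors of $v$ with degree in window $a$. With $A$ the adjacency matrix, define

$$f_0(v)=\sum_ag(\rho_a(v),1/K),\qquad f_t=(A/d)^tf_0\quad(0\le t\le m).$$

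All these values lie in $[0,\ln4]$. Call $v$ *low* if $f_m(v)\le\lambda_h+\epsilon/2$.

**Step 1.** Order the children in the walk tree of $v$ arbitrarily. At each walk of length $m$, record only the vector $(\rho_a(u))_a$ of its endpoint $u$. There are at most $(d+1)^{(m+K)d^m}$ such partially annotated trees, and each determines $f_m(v)$.

A window contains at most $\lfloor d/K\rfloor+1$ integers. By (1), at most $e^{df_0(u)}$ profiles agree with the vector recorded at $u$. So a partially annotated tree can be completed in at most $\exp(d^{m+1}f_m(v))$ ways. By (F1), the low nodes take at most

$$\exp\big((\lambda_h+\epsilon/2)d^{h-1}+O(d^{h-2}\ln d)\big)$$

colors. This is within the claimed bound for large $d$.

**Step 2.** Suppose there is a sequence of graphs, each with its own degree bound $d$, in which the fraction of low nodes tends to zero. Fix a small $\delta>0$. Classify the nodes $v$ by

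- the window $\varphi$ containing the degree of $v$,
- whether $v$ is low, and
- the integers $\lfloor\rho_a(v)/\delta\rfloor$ and $\lfloor f_t(v)/\delta\rfloor$, for all $a$ and $t$.

The set of possible classes is finite and independent of the graph.

For a nonempty class $i$, let $\mu_i$ be its fraction of the nodes. Let $dP_{ij}$ be the average number of neighbors its members have in class $j$, and let $F_{t,i}$ be its average of $f_t$. Counting edges gives $\mu_iP_{ij}=\mu_jP_{ji}$. Also $\sum_jP_{ij}\le(\varphi(i)+1)/K\le1$.

Define $s$ from $P$ as in Definition 3. The average of $\rho_a$ on class $i$ is $\sum_{j:\varphi(j)=a}P_{ij}$, and $\rho_a$ varies by less than $\delta$ on the class. Uniform continuity gives $\|F_0-s\|_\infty\le\eta$, where $\eta$ depends only on $K$ and $\delta$ and tends to zero with $\delta$. Averaging $f_{t+1}=(A/d)f_t$ over each class gives $\|F_{t+1}-PF_t\|_\infty\le\delta$. Hence

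$$\|F_m-P^ms\|_\infty\le\eta+m\delta.$$

We choose $\delta$ so that $\eta+m\delta<\epsilon/4$.

Pass to a subsequence along which the set of nonempty classes is constant and $\mu$, $P$ and $F_m$ converge. Let $I$ be the set of classes with positive limiting mass. In the limit, edge balance gives $P_{ij}=0$ for $i\in I$ and $j\notin I$, so we may discard the classes outside $I$. No class in $I$ is low. Therefore $(P^ms)_i>\lambda_h+\epsilon/4$ for all $i\in I$.

Finally, replace $(K,\varphi,P)$ by $(K+1,\varphi+1,\frac K{K+1}P)$. The degree budget now holds, so this is a template. By homogeneity, $s$ is multiplied by $K/(K+1)$. The value of the template exceeds $(1+1/K)^{1-h}(\lambda_h+\epsilon/4)\ge\lambda_h$, a contradiction. ∎

## C Proof of Proposition 2

We use two tools. The first is a theorem of Czajka and Pandurangan [8]: *if $p\le1/2$ and $rp=\omega(\ln^4r/\ln\ln r)$, then with probability tending to one the nodes of $G(r,p)$ have pairwise different profiles.* We need it only to obtain $H_0$. The second is a version of the switching argument of [14].

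**Lemma 2.** *Let finitely many cells $i$ have positive even weights $z_i$. For each of finitely many kinds of edges, let $D_{ij}$ be nonnegative integers with $z_iD_{ij}=z_jD_{ji}$. Suppose that for each $i$ their sum over all $j$ and all kinds is at most $\Delta$. Let $\gamma\ge2$ and $t>2(\Delta+1)^{\gamma+1}$ be integers. Then there is a simple graph of girth greater than $\gamma$ with $tz_i$ nodes in cell $i$, each having the prescribed number $D_{ij}$ of edges of each kind to cell $j$.*

*Proof.* Balance and parity allow us to pair the half-edges into a multigraph. Count loops and double edges as cycles. Choose a pairing of maximum girth $\gamma_0$ and, subject to this, with the fewest cycles of length $\gamma_0$.

Suppose $\gamma_0\le\gamma$, and let $e=xy$ lie on a shortest cycle. At least $t$ edges of the same kind join the same cells. So one of them, $e'=x'y'$, is at distance greater than $\gamma$ from $e$. Here $x'$ is in the cell of $x$, and $y'$ is in the cell of $y$. Replace $e,e'$ by $xy',x'y$.

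A new cycle that contains an old path between $e$ and $e'$ has length greater than $\gamma$. Any other new cycle consists of both new edges, an old $x$–$y$ path and an old $x'$–$y'$ path. These paths formed cycles with $e$ and $e'$, so the new cycle has length at least $2\gamma_0$. We have destroyed a shortest cycle and created only longer ones, a contradiction. ∎

We now build a random graph $H$ on $N$ nodes and show that copies of it can be added one at a time.

**Step 1: integer parameters.** Take a template of value greater than $\lambda_h-\epsilon/2$. We may assume that $\mu$ is rational. Indeed, take a rational probability vector $\mu'$ close to $\mu$ with $\mu'_i\ge(1-\delta)\mu_i$, and put $P'_{ij}=(1-\delta)\mu_iP_{ij}/\mu'_i$. This is a template, and its value is close to the original one when $\delta$ is small.

Let $z_i$ be positive even integers proportional to $\mu_i$. Since the value is positive, no row of $P$ is zero. Hence every $s_i$ is positive. Put

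$$q=\lfloor d/K\rfloor,\qquad R=\prod_iz_i,\qquad D_{ij}=\frac R{z_i}\Big\lfloor\frac{Kq\,z_iP_{ij}}R\Big\rfloor.$$

Then $z_iD_{ij}=z_jD_{ji}$, $D_{ij}=dP_{ij}+O(1)$ and $\sum_jD_{ij}\le\varphi(i)q$. Identify $\mathbb Z_q$ with $\{1,\dots,q\}$. For $x\in\mathbb Z_q$, let

$$p(i,x)=\varphi(i)q+x-\sum_jD_{ij}\ge1.$$

Apply Lemma 2 with cells $(i,x)\in I\times\mathbb Z_q$ of weight $z_i$. Each vertex in cell $(i,x)$ gets $D_{ij}$ *main* edges to every cell $(j,y)$, and $q\,p(i,x)$ *padding* edges to its own cell. Degrees are at most $d^2$. We obtain a graph $B$ of girth greater than $2h$ with $d^{O(1)}$ vertices, which we call *bundles*. Put $N=q|V(B)|\ge q^2$.

**Step 2: splitting the bundles.** Let $\beta$ be a bundle in cell $(i,x)$. For each $0\le a<K$, choose a multiset $M_{\beta,a}$ uniformly among the multisets over $\mathbb Z_q$ of size $\sum_{j:\varphi(j)=a}D_{ij}$. All choices are independent. By (1), the tuple $M_\beta=(M_{\beta,a})_a$ is uniform on a set of size $\exp(ds_i+o(d))$. Using a fixed rule, divide $M_{\beta,a}$ into multisets $M_\beta^j$ of sizes $D_{ij}$, one for each $j$ with $\varphi(j)=a$.

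Replace $\beta$ by $q$ nodes $(\beta,\zeta)$, where $\zeta\in\mathbb Z_q$. Distribute the edges of $\beta$ among them by a fixed rule depending only on $M_\beta$, so that $(\beta,\zeta)$ receives

- $p(i,x)$ padding edges, and
- as many main edges to cell $(j,y)$ as the multiplicity of $y$ in $M_\beta^j+\zeta$.

These multiplicities sum to $D_{ij}$ over $\zeta$, so every edge is assigned exactly once at each end. Call the resulting simple graph $H$.

Every node from cell $(i,x)$ has $D_{ij}$ main edges to type $j$ and has degree $\varphi(i)q+x\in[1,d]$, whatever the random choices are. The profile of $(\beta,\zeta)$ therefore consists of $p(i,x)$ copies of its own degree, together with the numbers $aq+y$ for all $a$ and all $y\in M_{\beta,a}+\zeta$. For a fixed node $(\beta,\zeta)$, this is an injective function of $M_\beta$ alone.

**Step 3: $H$ is $h$-discrete with probability $1-o(1)$.** By independence, two nodes of different bundles have equal profiles with probability $e^{-\Omega(d)}$.

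Two nodes of the same bundle have equal profiles only if every $M_{\beta,a}$ is invariant under a given nonzero shift. Let $l\ge2$ be the order of this shift. An invariant multiset of size $D$ is determined by a multiset of size $D/l$ on $q/l$ cosets. So there are at most $e^{g(D,q)/2}$ of them, and the probability is at most $\exp(-ds_i/2+o(d))$.

A union bound over the $d^{O(1)}$ pairs of nodes proves the claim.

**Step 4: every fixed color is unlikely.** Fix a color $\tau$ and a node $v$ in a bundle $\beta$ of type $i$. Condition on $M_\alpha$ for all bundles $\alpha$ at distance less than $m$ from $\beta$.

Consider the non-backtracking walks of length $m$ from $v$ along main edges. As sequences of edges of $B$, they are determined by the conditioning. By the girth of $B$, they end in distinct bundles at distance exactly $m$ from $\beta$. Let $\mathcal E$ be the set of these bundles, so that $\mathcal E=\{\beta\}$ when $m=0$. At a node of type $j$, a walk has $dP_{jj'}+O(1)$ continuations to type $j'$. Thus $|\mathcal E|\le d^m$ and

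$$\sum_{\alpha\in\mathcal E}s_{\mathrm{type}(\alpha)}=d^m\big((P^ms)_i+o(1)\big).$$

By (F2), $\tau$ specifies a list of at most $d^m$ profiles. If $\chi_h(v)=\tau$, then every $\alpha\in\mathcal E$ contains a node whose profile is on this list. By Step 2, this leaves at most $qd^m$ values for $M_\alpha$. The variables $M_\alpha$ with $\alpha\in\mathcal E$ are still independent and uniform. So, for large $d$,

$$\Pr[\chi_h(v)=\tau]\le\exp\big(-((P^ms)_i-o(1))d^{h-1}\big)\le\exp\big(-(\lambda_h-\epsilon/2)d^{h-1}\big).\tag{3}$$

**Step 5: choosing the graphs.** Since $q^2\le r\le d^{O(1)}$, the theorem of [8] applies to $G(r,\sqrt d/r)$. By Chernoff bounds, this graph also has all degrees in $[1,d]$ with probability $1-o(1)$. This gives $H_0$.

Suppose $H_0,\dots,H_j$ have been chosen, with $j<k$. They use at most $(k+1)N$ colors. By (3), a fresh sample of $H$ uses one of these colors with probability at most

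$$(k+1)N^2\exp\big(-(\lambda_h-\epsilon/2)d^{h-1}\big)=o(1).$$

Together with Step 3, this shows that some outcome can serve as $H_{j+1}$. ∎

## D Proof of Theorem 1

First let $0<c<\infty$. Then $d\to\infty$ and $d=n^{o(1)}$.

**Lower bound.** Suppose $c<1$. Proposition 1 and Lemma 1 give

$$Y_h(n,d)\ge n^{2-c(1+\epsilon/\lambda_h)-o(1)}-d^2n.$$

The first term dominates for small $\epsilon$. Letting $\epsilon\to0$ gives $Y_h(n,d)\ge n^{2-c-o(1)}$.

**Upper bound.** Apply Proposition 2 with $r\equiv n\pmod N$. Here $k=n^{c(1-\epsilon/\lambda_h)+o(1)}$. Let $G\in\mathcal G(n,d)$ be the disjoint union of $H_0$ and $(n-r)/N$ further graphs, taken cyclically from $H_1,\dots,H_k$.

If $c>1$ and $\epsilon$ is small, then $k\ge n$ for large $n$. No graph is repeated, so $G$ is $h$-discrete.

Now suppose $c<1$. Each node shares its color with at most $n/(Nk)$ other nodes. Two nodes $u,v$ of equal color are corresponding nodes in two copies of the same $H_j$. Exchanging these copies is an automorphism. It maps $\{u,w\}$ to $\{v,w\}$ whenever $w$ lies outside both copies. Hence

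$$Y_h(G)\le\frac{n^2}{2Nk}\cdot2N=\frac{n^2}k.$$

Letting $\epsilon\to0$ gives $Y_h(n,d)\le n^{2-c+o(1)}$.

**Endpoints.** The family $\mathcal G(n,d)$ grows with $d$. This gives the case $c=\infty$ and the lower bound for $c=0$. For the remaining upper bound, take disjoint edges and at most one three-node path. In a gap pair, $w$ must lie in the component of $u$ or of $v$. Thus

$$Y_h(n,d)=O(n^2)\quad\text{uniformly for }h,d\ge2.\tag{4}$$

This completes the proof. ∎

## E Proof of Theorem 2

**Step 1: two layers.** In any template, choose a type $i$ minimizing $a=\varphi(i)$. Row $i$ has sum at most $a/K$ and is supported on types in the top $K-a$ windows. Superadditivity gives $s_i\le g(a/K,1-a/K)\le\ln2$. With (2), this proves $\lambda_2=\ln2$.

From now on $m=h-2\to\infty$. The functions $L(t)=-\ln(1-e^{-t})$ and $E(t)=t/(e^t-1)$ are positive and decreasing on $(0,\infty)$. Each has integral $\pi^2/6$. Gibbs' inequality gives

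$$g(x,y)\le tx+yL(t),\qquad\text{with equality when }x=y/(e^t-1).\tag{5}$$

**Step 2: a good template.** Let $K=m^2$ and $\theta=\pi\sqrt{m/3}$. Take types $1\le i\le J=\lfloor Km^{-1/4}\rfloor$, and put

$$\varphi(i)=K-i,\qquad x_i=1-\frac iK,\qquad\nu_i^0=\frac1{K(e^{\theta i/K}-1)}.$$

Since $\nu_i^0\le1/(\theta i)$, these numbers sum to less than one for large $m$. Add the missing mass at $i=1$ to obtain a probability vector $\nu$. Then $P_{ij}=x_i\nu_j$ and $\mu_i\propto\nu_i/x_i$ define a template.

Monotonicity and homogeneity of $g$ give $s_i\ge x_i\sigma$, where $\sigma=\sum_jg(\nu_j^0,1/K)$. By the equality case of (5),

$$\sigma=\frac1K\sum_{j=1}^J(E+L)(\theta j/K)\ge\frac1\theta\int_{\theta/K}^{\theta J/K}(E+L)=(1-o(1))\frac\pi{\sqrt{3m}}.$$

Moreover $Px=(\nu\cdot x)x$, and

$$1-\nu\cdot x\le\frac1K+\frac1{\theta K}\sum_jE(\theta j/K)\le\frac1K+\frac{\pi^2}{6\theta^2}=\frac1{m^2}+\frac1{2m}.$$

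So for every $i$, we have $(P^ms)_i\ge(1-m^{-1/4})(\nu\cdot x)^m\sigma\ge(1-o(1))\pi/\sqrt{3em}$.

**Step 3: bounding entropy by missing degree.** Take any template. All estimates below are uniform over templates. Write $\langle f,f'\rangle=\sum_i\mu_if_if'_i$, and read squares, minima and inequalities of vectors coordinatewise. By edge balance, $P$ is self-adjoint. Its row sums are at most one, so its spectrum lies in $[-1,1]$. Put

$$W_l=P^l\mathbf1,\qquad\kappa=\mathbf1-P\mathbf1,\qquad\delta=m^{-1/8},\qquad\bar\kappa=\min(\kappa,\delta).$$

Then $0\le W_{l+1}\le W_l\le\mathbf1$. The degree budget gives $\kappa_j\ge1-\varphi(j)/K$.

For $t>0$, apply (5) to window $a$ with parameter $t\min(1-a/K,\delta)$. Summing over $a$ gives

$$s_i\le t(P\bar\kappa)_i+\frac1K\sum_{j=1}^KL(tj/K)+L(t\delta)\le t(P\bar\kappa)_i+\frac{\pi^2}{6t}+L(t\delta).$$

Now let $\theta=\pi\sqrt{em/3}$, and use $t=\theta((W_m)_i+\delta)$ for type $i$. The value of the template is at most $\langle\mathbf1,P^ms\rangle=\langle W_m,s\rangle$, and

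$$\langle W_m,s\rangle\le\theta\langle W_m^2,P\bar\kappa\rangle+\theta\delta\langle W_m,P\kappa\rangle+\frac{\pi^2}{6\theta}+L(\theta\delta^2).\tag{6}$$

**Step 4: the spectral bound.** For $l\ge1$, the spectral theorem gives

$$\Delta_l:=\|W_l\|^2-\|W_{l+1}\|^2=\langle\mathbf1,(P^{2l}-P^{2l+2})\mathbf1\rangle\le\max_{0\le y\le1}y^l(1-y)\le\frac1{el}.$$

With $l=\lfloor(m+1)/2\rfloor$, this bounds the second inner product in (6):

$$\langle W_m,P\kappa\rangle=\langle\mathbf1,W_{m+1}-W_{m+2}\rangle\le\langle\mathbf1,W_{2l}-W_{2l+2}\rangle=\Delta_l=O(1/m).$$

For the first inner product, let $V=P(W_m^2)-W_{m+1}^2$. Cauchy–Schwarz gives $V\ge0$, and $P\mathbf1\le\mathbf1$ gives $\langle\mathbf1,V\rangle\le\Delta_m$. Therefore

$$\langle W_m^2,P\bar\kappa\rangle=\langle W_{m+1}^2+V,\bar\kappa\rangle\le\langle W_{m+1}^2,\kappa\rangle+\delta\Delta_m.$$

The matrix with entries $\mu_i(P^2)_{ij}$ is symmetric and nonnegative. So the inequality $2xy\le x^2+y^2$ gives $\langle W_m,P^2W_m\rangle\le\langle W_m^2,P^2\mathbf1\rangle$. Since $\mathbf1-P^2\mathbf1=\kappa+P\kappa$, we get

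$$\Delta_m\ge\langle W_m^2,\kappa\rangle+\langle P(W_m^2),\kappa\rangle\ge2\langle W_{m+1}^2,\kappa\rangle.$$

Thus $\langle W_m^2,P\bar\kappa\rangle\le(1/2+\delta)/(em)$. Finally, $L(\theta\delta^2)=e^{-\Omega(m^{1/4})}$. The right side of (6) is therefore at most

$$\frac\theta{2em}+\frac{\pi^2}{6\theta}+o(m^{-1/2})=(1+o(1))\frac\pi{\sqrt{3em}}.$$

This matches Step 2. ∎

## F Proof of Theorem 3

Put $b=d-1$. Implicit constants depend only on $d$. Let $U_h(v)$ be the rooted tree of non-backtracking walks of length at most $h$ from $v$. We use the standard fact that *$\chi_h(u)=\chi_h(v)$ if and only if $U_h(u)\cong U_h(v)$* [13].

### F.1 Below the threshold

Let $\kappa(u)=d-\deg(u)$. Let $N_j(u)$ count the non-backtracking walks of length $j\ge1$ from $u$. Put $N_j=\sum_uN_j(u)$ and $k_j=\sum_u\kappa(u)N_j(u)$.

Reversing walks shows that $k_j$ is the sum of $\kappa$ over the endpoints of all these walks. Hence $N_{j+1}=bN_j-k_j$, and telescoping gives $\sum_{j\ge1}k_j/b^j\le N_1\le dn$. Since $N_{j+1}(u)\le bN_j(u)$, the terms $k_j/b^j$ are nonincreasing. Therefore

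$$k_j\le dn\,b^j/j.$$

Sum $\kappa$ over the nodes of $U_h(v)$ at depth less than $h$. The average of this sum over $v$ is at most $d+d\sum_{1\le j<h}b^j/j=O(b^h/h)$. By Markov's inequality, for at least half of the nodes it is at most some integer $D=\Theta(b^h/h)$.

The tree is determined by the breadth-first list of these values of $\kappa$, padded with zeros to a fixed length $Z=\Theta(b^h)$. So half of the nodes take at most

$$\binom{Z+D}D=\exp\big(O(b^h\ln h/h)\big)$$

colors. In the stated range of $h$, this is $n^{o(1)}$. Lemma 1 and (4) give part 1.

### F.2 Above the threshold

More rounds only refine colors, so we may take $h=\lceil h^*+C\rceil$.

**Step 1: the graph.** Let $\ell$ be the least integer with $b^\ell\ge4h$. We use a $d$-regular graph $F$ whose nodes lie in levels $0,\dots,\ell$, as follows.

- A node at level $j\ge1$ has one edge *down* to level $j-1$.
- A node at level $j<\ell$ has $b$ edges *up* to level $j+1$.
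- A node at level $\ell$ has $b$ *sideways* edges within level $\ell$.
- A node at level $0$ has one *bottom* edge within level $0$.

Give level $j$ weight $2b^j$, and let $z=O(h)$ be the total weight. Write $n=tz+r$ with $7\le r<7+z$. Since $e^{O(h)}=n^{o(1)}$, Lemma 2 supplies $F$ with $tz$ nodes and girth greater than $4h$. Delete each bottom edge independently with probability $1/2$.

For the remaining nodes, write $r$ as a sum of distinct integers in $[7,h-1]$. This is possible for large $h$, because $7\le r=O(h)$. For each summand $j$, add the $j$-node tree formed by three paths of lengths $1$, $2$ and $j-4$ with a common endpoint. These trees have different sizes and no nontrivial automorphisms. For a node $v$ in one of them, $U_h(v)$ is that tree rooted at $v$, and its depth is less than $h$. So these nodes have distinct colors. Their colors also differ from those in $F$, where all degrees remain at least two.

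It remains to separate the nodes of $F$. Fix two of them, $u\ne v$. At most one path of length at most $2h$ joins them in $F$. Choose an up or sideways edge $e$ at $u$ that does not begin such a path. Let $J$ be a constant to be chosen, and put $T=h-\ell-3J-8$. For large $n$, we have $T>\ell$.

**Step 2: many walks avoid the bottom.** Choose uniformly one of the $b^{T-1}$ non-backtracking walks in $F$ of length $T$ that start at $u$ along $e$. Given the past, each step goes down with probability at most $1/b$.

An up step cannot be followed by a down step. So every maximal run of down steps begins at level $\ell$. Using a bottom edge thus requires $\ell$ consecutive down steps, which has probability at most $hb^{-\ell}\le1/4$.

Suppose the walk uses no bottom edge and ends below level $\ell-6$. Then it finishes with a run of $j\ge7$ down steps followed by fewer than $j$ up steps. This has probability at most $\sum_{j\ge7}jb^{-j}\le1/8$.

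Hence at least $b^{T-1}/2$ of the walks use no bottom edge and end at level $\ell-6$ or higher. Call them *good*.

**Step 3: extending the walks.** Extend each good walk without backtracking in three stages.

1. Take seven steps, going up to level $\ell$ and then sideways.
2. Repeat $J$ times: take either three sideways steps, or the steps down, up, sideways.
3. Take $\ell$ steps down.

These moves are available because $b\ge2$. They give $2^J$ extensions of each good walk, all of length $h-1$ and ending at level $0$. Call the bottom edges at their endpoints *active*.

By the girth of $F$, the active edges are distinct, and each joins nodes at distances $h-1$ and $h$ from $u$. Both ends of an active edge are at distance at least $h$ from $v$. To see this, suppose a path of length less than $h$ joins $v$ to such an end $y$. Its union with our walk from $u$ to $y$ has fewer than $2h$ edges, so it is a tree. In this tree, the path from $u$ to $v$ does not begin with $e$. Hence the path from $v$ to $y$ passes through $u$ and has length at least $h$, a contradiction.

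**Step 4: the collision probability.** Condition on all edges that are not active. This fixes $U_h(v)$ and $U_{h-1}(u)$. Each good walk $\omega$ is a node of $U_h(u)$ at depth $T$. Let $X_\omega$ count its descendants at depth $h$. The variables $X_\omega$ are independent, and each is a constant plus a $\mathrm{Bin}(2^J,1/2)$ variable. So each takes any given value with probability at most $2^{-J/2}$.

There are at most $\exp(C_1b^T)$ isomorphisms from $U_T(u)$ to $U_T(v)$, where $C_1$ depends only on $d$. For one of them to extend to depth $h$, every $X_\omega$ must take a prescribed value. For a large enough constant $J$, we conclude that

$$\Pr[\chi_h(u)=\chi_h(v)]\le\exp(C_1b^T)\,2^{-Jb^{T-1}/4}\le\exp(-b^T).$$

Finally, $b^T=\Omega(b^h/h)$, which exceeds $3\ln n$ when $C$ is large enough. A union bound over all pairs $u,v$ gives an $h$-discrete graph in $\mathcal G(n,d)$. ∎
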